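\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\def\R{\mathbb{R}}
\def\Var{\mathop{\rm Var}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Near-minimax optimality of the variable-wise quantile classifier for many location-shifted classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable-wise quantile classifier takes its percentages and scales from an asymmetric Laplace likelihood, which never looks at classification errors. We show that with many classes this criterion is nevertheless the right one in a minimax sense. The classes are translates, by i.i.d.\ random centres, of a $p$-dimensional noise distribution with bounded marginal densities, finite variances and weak dependence. Let $\Delta$ be the infimum of the population objective minus the noise entropy. Fit the classifier to $n\ge2$ observations per class, with percentages on the grid $i/n$. For $K$ at least of order $p^2$ and any distribution of the centres, it errs hardly more often on $K$ classes than the Bayes classifier does on $K\exp\{\Delta+3p/(n-1)+O(\sqrt p)\}$ classes. For centres uniform on a large cube, no choice of percentages and scales lowers $\Delta$ by a fixed multiple of $p$, not even the choice that minimises the true error. For independent log-concave variables $\Delta\le p\log(e/2)$, and this is sharp.
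\end{abstract}

\section{Introduction}

A quantile classifier compares a new observation with the within-class quantiles, one variable at a time. Hennig and Viroli (2016) obtained it from the median classifier (Hall et al., 2009) by replacing $1/2$ with a percentage chosen to minimise the training error. They showed that this choice is asymptotically optimal, and gave conditions under which two classes are separated as the dimension grows. Ensemble and directional versions followed (Lai and McLeod, 2020; Farcomeni et al., 2022).

Berrettini et al.\ (2024) gave every variable its own percentage and scale. Finding error minimisation impractical for so many parameters, they fitted them by an asymmetric Laplace likelihood, as in quantile-based clustering (Hennig et al., 2019). The result is the variable-wise quantile classifier (VWQC). They proved that its parameters converge, pointed out that this does not establish optimality for classification, and asked for high-dimensional and finite-sample theory. A rule of this form is Bayes when the variables really are independent and asymmetric Laplace (Lai and McLeod, 2020, Appendix A). The question is what the likelihood has to do with classification when they are not.

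We answer this for problems with many classes. The classes are random translates of one noise distribution satisfying assumptions A1--A3 below. We measure the loss of a classifier by the logarithm of the factor by which the number $K$ of classes must be reduced before it is as accurate as the Bayes classifier. Let $\Delta$ be the infimum of the population objective of the VWQC minus the entropy of the noise.
\begin{itemize}
\item With $n\ge2$ observations per class, percentages restricted to multiples of $1/n$, and $K$ at least of order $p^2$, the fitted VWQC loses at most $\Delta+3p/(n-1)+O(\sqrt p)$. This holds for every distribution of the class centres (Theorem \ref{tup}).
\item For centres uniform on a large cube, every quantile classifier loses at least $\Delta-o(p)$, however its parameters are chosen (Theorem \ref{tlow}).
\item For independent log-concave variables, $\Delta\le p\log(e/2)$, with equality only for uniform variables (Theorem \ref{tlc}).
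\end{itemize}
In the worst case, therefore, minimising the misclassification probability itself gains asymptotically at most $3/(n-1)$ per variable over a criterion that can be optimised by sorting. Theorem \ref{tsafe} adds a guarantee for strongly overlapping classes. It concerns the population VWQC, with independent variables, percentages in $(0,1)$ and a log-concave distribution of centres.

Random classes have been used by Willems et al.\ (2003) and Zheng et al.\ (2018), and Abramovich and Pensky (2019) treat many Gaussian classes. With known centres and a fixed discrepancy, our problem is mismatched decoding of a random code. There the appearance of a Kullback--Leibler divergence such as $\Delta$ is familiar (Merhav et al., 1994; Lapidoth, 1996), and so is the large-cube limit (Poltyrev, 1994; Anantharam and Baccelli, 2010). We add three things. The centres and the discrepancy are estimated, at a cost $3/(n-1)$ that does not depend on the noise distribution, although no smoothness or lower bound on the density is assumed. The converse holds for all data-dependent parameters at once. Finally, the likelihood fit is described in terms of the convex order, which gives the sharp bound on $\Delta$. For symmetric variables that bound is an entropy inequality of Madiman et al.\ (2021).

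Section \ref{squan} introduces the classifier, the model and the estimator. Section \ref{sopt} proves the two optimality theorems. Section \ref{scx} contains the bounds based on the convex order, Section \ref{sex} gives examples, and Section \ref{sconc} discusses what remains open.

\section{The quantile classifier}\label{squan}

For $\theta\in(0,1)$ let
\[
\psi_\theta(x)=\frac{x_+}{1-\theta}+\frac{x_-}{\theta},
\]
where $x_+$ and $x_-$ are the positive and negative parts of $x$. This is the usual quantile discrepancy divided by $\theta(1-\theta)$, and $\psi_\theta(x)\ge|x|$.

Suppose that there are $n$ observations in $\R^p$ from each of $K$ classes. Write $X_{kj(u)}$ for the $u$th order statistic of variable $j$ in class $k$, interpolated linearly for real $u\in[1,n]$. A \emph{quantile classifier} has parameters $\theta_j\in(0,1)$, $b_j>0$ and $u_j\in[1,n]$, $j=1,\ldots,p$. It assigns $z$ to a class $k$ that minimises $D(z-\xi_k)$, where
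\[
D(x)=\sum_{j=1}^p\frac{\psi_{\theta_j}(x_j)}{b_j},\qquad \xi_{kj}=X_{kj(u_j)}.
\]
This covers the median classifier, the classifier of Hennig and Viroli (2016) with any standardisation or sign changes of the variables, and the VWQC, whose weights are $\lambda_j=1/\{b_j\theta_j(1-\theta_j)\}$.

The function $\psi_\theta$ maps Lebesgue measure on $\R$ to Lebesgue measure on $[0,\infty)$. Hence $e^{-D}/\prod_jb_j$ is a probability density, a product of asymmetric Laplace densities, and
\begin{equation}\label{evol}
{\rm Vol}\{x:D(x)\le t\}=\frac{t^p}{p!}\prod_{j=1}^pb_j .
\end{equation}
The VWQC minimises the average discrepancy of the training observations from their own class, plus the penalty $\sum_j\log b_j$. Formula (\ref{evol}) shows why this matters for classification. The first term determines how far the true class lies from a new observation. The penalty determines how much room that distance leaves for other classes.

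\subsection{Many classes}

Let the centres $\mu_1,\ldots,\mu_K$ be i.i.d.\ with an arbitrary distribution $G$ on $\R^p$. The training data and the new observation are
\[
X_{kl}=\mu_k+\eps^{(k,l)},\quad l=1,\ldots,n,\qquad Z=\mu_Y+\eps .
\]
The label $Y$ is uniform on $\{1,\ldots,K\}$, all noise vectors have density $f$, and label, centres and noise vectors are mutually independent. We write $R(K)$ for the misclassification probability of the classifier under discussion, averaged over all these quantities. We write $R^*(K)$ for that of the Bayes classifier, which knows $f$ and all the centres.

Let $q_j$ be the quantile function of $\eps_j$, and let $g_j(\theta)=\min_\xi E\psi_\theta(\eps_j-\xi)$. The minimum is attained at $q_j(\theta)$, which gives
\begin{equation}\label{eg}
g_j(\theta)=\frac{\int_\theta^1\{q_j(y)-E\eps_j\}\,dy}{\theta(1-\theta)}
=\frac1{1-\theta}\int_\theta^1q_j-\frac1\theta\int_0^\theta q_j .
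\end{equation}
This holds for every distribution with a finite mean, including empirical distributions. Put
\[
g_j=\inf_{0<\theta<1}g_j(\theta),\qquad V=\sum_{j=1}^p\log(eg_j),\qquad h=-E\log f(\eps),\qquad \Delta=V-h .
\]
Since $\min_b(g/b+\log b)=\log(eg)$, the number $V$ is the infimum of the population objective of Berrettini et al.\ (2024), taken without their upper bound on $\lambda_j$. So $\Delta\ge0$ is the Kullback--Leibler divergence from $f$ to the family of products of asymmetric Laplace densities. Except in Theorem \ref{tsafe}, the infimum need not be attained, and uniqueness is never needed.

\subsection{Estimation}

For a sorted sample $x_1\le\cdots\le x_n$ and $1\le i\le n-1$ define
\[
S(i)=\frac1{n-i}\sum_{l>i}x_l-\frac1i\sum_{l\le i}x_l,\qquad d(i)=x_{i+1}-x_i,\qquad \zeta(i)=x_i+\frac in\,d(i).
\]
By (\ref{eg}), $S(i)=\min_\xi n^{-1}\sum_l\psi_{i/n}(x_l-\xi)$. Every point of $[x_i,x_{i+1}]$ attains this minimum, in particular $\zeta(i)$.

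Let $\bar S_j(i)$ and $\bar d_j(i)$ be the averages of $S(i)$ and $d(i)$ over the $K$ classes for variable $j$. With percentages restricted to multiples of $1/n$, the objective of the VWQC is minimised exactly as follows.
\begin{enumerate}
\item For each $j$, find a minimiser $\hat\imath_j$ of $\bar S_j(i)$ over $i=1,\ldots,n-1$, taking the smallest if there are several.
\item Set $\hat\theta_j=\hat\imath_j/n$, $\hat b_j=\bar S_j(\hat\imath_j)$ and $u_j=(n+1)\hat\theta_j$, so that $\xi_{kj}$ is $\zeta(\hat\imath_j)$ computed in class $k$.
\end{enumerate}
We call the result the \emph{grid VWQC}. Some restriction is needed for small $n$: when $n=2$, the unrestricted infimum is always approached as $\theta_j\to0$ or $1$.

The next lemma is the source of the term $3/(n-1)$. The optimism of the training discrepancy is at most one expected spacing, and the likelihood selects a percentage at which the spacing is small.

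\begin{lemma}\label{lord}
Let $n\ge2$.

(a) For any data, $\bar d_j(\hat\imath_j)\le(2/n)\,\bar S_j(\hat\imath_j)$.

(b) Let $\eps_j$ have a finite mean, and compute $S,d,\zeta$ from $n$ further independent copies of it. Then
\[
E\psi_{i/n}(\eps_j-\zeta(i))\le ES(i)+Ed(i)\quad\mbox{for all }i,\qquad
\min_iES(i)\le\frac n{n-1}\,g_j .
\]
\end{lemma}
{\bf Proof:}
Let $r(\theta)=\theta(1-\theta)\min_\xi n^{-1}\sum_l\psi_\theta(x_l-\xi)$. By (\ref{eg}), $r$ is continuous, vanishes at 0 and 1, and has slope $\bar x-x_i$ on $((i-1)/n,i/n)$. Therefore
\[
r\Big(\frac in\Big)=\frac{i(n-i)}{n^2}S(i),\qquad
\frac{d(i)}n=2r\Big(\frac in\Big)-r\Big(\frac{i-1}n\Big)-r\Big(\frac{i+1}n\Big).
\]
These identities survive averaging over classes. For $i=\hat\imath_j$, the average of $r(l/n)$ is at least $l(n-l)\bar S_j(i)/n^2$ for every $l=0,\ldots,n$. The second difference of $l(n-l)$ is $-2$, so $\bar d_j(i)/n\le2\bar S_j(i)/n^2$. This is (a).

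For (b), delete $x_l$ and let $\zeta_l$ be the $i$th order statistic of the remaining $n-1$ values. It equals $x_{i+1}$ if $l\le i$, and $x_i$ otherwise. Hence
\[
\frac1n\sum_l\zeta_l=\zeta(i),\qquad \frac1n\sum_l\psi_{i/n}(x_l-\zeta_l)=S(i)+d(i).
\]
By convexity and the first identity, $E\psi_{i/n}(\eps_j-\zeta(i))$ is at most the expected discrepancy between a fresh observation and the $i$th order statistic of $n-1$ others. By exchangeability and the second identity, that expectation is $ES(i)+Ed(i)$.

Finally let $\theta=(i+y)/n$ with $0\le i\le n-1$ and $0\le y\le1$. Linear interpolation of $r$ gives
\[
\theta(1-\theta)g_j(\theta)\ge Er(\theta)\ge\Big\{\theta(1-\theta)-\frac{y(1-y)}{n^2}\Big\}\min_lES(l).
\]
Also $n^2\theta(1-\theta)\ge i(1-y)+(n-1-i)y+y(1-y)\ge ny(1-y)$. Thus $g_j(\theta)\ge(1-1/n)\min_lES(l)$ for all $\theta\in(0,1)$. \hfill$\Box$

\section{Optimality}\label{sopt}

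In this section we assume the following for a constant $M\ge1$.
\begin{description}
\item[A1] Each $\eps_j$ has a finite variance $\sigma_j^2$ and a density $f_j\le M/\sigma_j$.
\item[A2] $E\prod_j\varphi_j(\eps_j)\le\prod_j\{E\varphi_j(\eps_j)^M\}^{1/M}$ for all measurable $\varphi_j\ge0$.
\item[A3] $\Var\log f(\eps)\le Mp$.
\end{description}
For independent variables A1 implies the other two, after enlarging $M$. Indeed, A2 is Jensen's inequality. Cauchy--Schwarz gives $(\int\sqrt{f_j})^2\le2\pi\sigma_j$, so the nonnegative variable $\log[M/\{\sigma_jf_j(\eps_j)\}]$ has a bounded exponential moment of order $1/2$, and A3 follows. The same implication holds under a Gaussian copula with nonsingular correlation matrix $\Sigma$ of bounded largest eigenvalue. Then A2 is Theorem 1 of Chen et al.\ (2015), and the log copula density has variance ${\rm tr}\{(I-\Sigma)^2\}/2$.

Applying A2 to one noise vector at a time extends it to functions $\varphi_j$ of the $j$th coordinates of several independent noise vectors. For such functions,
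\begin{equation}\label{evar}
\Var\sum_j\varphi_j\le M\sum_j\Var\varphi_j .
\end{equation}
For bounded $\varphi_j$ this follows by applying A2 to $e^{t\varphi_j}$ and expanding the logarithm to second order at $t=0$. The square-integrable case follows by truncation.

We need two bounds from coding theory. Part (a) below is the converse of Verd\'u and Han (1994). Part (b) adapts the bound of Shannon (1957) to an estimated rule. Let $m=G*f$ be the density of $Z$. The law of $(\eps,Z)$ does not depend on the number of classes.

\begin{lemma}\label{lcode}
Let $t>0$.

(a) For every number $K'$ of classes, $P\{f(\eps)\le K'e^{-t}m(Z)\}\le R^*(K')+e^{-t}$.

(b) Suppose that a classifier maximises $a(Z-\mu_k-\zeta_k)$ over $k$, where the probability density $a$ and the vectors $\zeta_k$ depend only on the training noise. Then
\[
R(K)\le P\{a(\eps-\zeta_Y)\le Ke^tm(Z)\}+e^{-t}.
\]
If $a$ is nonrandom and positive and all $\zeta_k=0$, this also holds with $G*a$ in place of $m$.
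\end{lemma}
{\bf Proof:}
(a) Given the centres, let $A_k$ be the decision regions of the Bayes classifier. The probability that it is correct and $f(\eps)\le K'e^{-t}m(Z)$ is at most $K'^{-1}\sum_k\int_{A_k}K'e^{-t}m=e^{-t}$.

(b) Let $Q(z)=\sum_{k\ne Y}a(z-\mu_k-\zeta_k)$. An error implies $a(\eps-\zeta_Y)\le Q(Z)$. The function $Q$ is independent of $Z$ and has integral $K-1$, so $E\{Q(Z)/m(Z)\}\le K$. In the nonrandom case, $E\{Q(Z)\mid Z\}\le K(G*a)(Z)$. Markov's inequality gives both claims. \hfill$\Box$

\begin{theorem}\label{tup}
Assume A1--A3 and $n\ge2$. There is a constant $C$, depending only on $M$ and $n$, such that the following holds for every $p$, every $G$ and every $\delta\in(0,1)$. If $K\ge Cp^2/\delta^3$ and
\[
\log\frac{K'}K\ \ge\ \Delta+\frac{3p}{n-1}+C\sqrt{p/\delta},
\]
then the grid VWQC satisfies $R(K)\le R^*(K')+\delta$.
\end{theorem}
{\bf Proof:}
We show that the fitted density at the true class is rarely much smaller than $e^{-\Delta-3p/(n-1)}f(\eps)$, and then apply Lemma \ref{lcode}. It suffices to obtain the conclusion with $7\delta$ in place of $\delta$. All constants depend only on $M$ and $n$. Note that $\bar S_j$, $\bar d_j$ and $\xi_k-\mu_k$ are functions of the training noise alone.

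\emph{The fitted parameters.} Let $s_j(i)=E\bar S_j(i)$ and $d_j(i)=E\bar d_j(i)$. By A1,
\begin{equation}\label{emad}
E|\eps_j-\xi|\ge\sigma_j/(4M)\qquad\mbox{for all }\xi\in\R .
\end{equation}
Since $\psi_\theta(x)\ge|x|$, the triangle inequality shows that $S(i)$ is at least half the average of $|x_l-x_{l'}|$ over pairs $l\ne l'$. Hence $s_j(i)\ge\sigma_j/(8M)$. Both $S(i)$ and $d(i)$ are bounded by the sample range, whose second moment is at most $2n\sigma_j^2$.

Put $\omega=1/(2\sqrt p)$. By Chebyshev's inequality and a union bound, all $\bar S_j(i)$ and $\bar d_j(i)$ lie within $\omega\sigma_j/(8M)$ of their expectations, except with probability at most $C_1p^2/K\le\delta$. On this event Lemma \ref{lord} gives, for all $j$,
\begin{equation}\label{efit}
(1-\omega)s_j(\hat\imath_j)\le\hat b_j\le(1+\omega)\frac{n}{n-1}g_j,\qquad
d_j(\hat\imath_j)\le\Big(\frac2n+2\omega\Big)s_j(\hat\imath_j).
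\end{equation}

\emph{The discrepancy from the true class.} For a fixed ${\bf i}\in\{1,\ldots,n-1\}^p$ let
\[
T_k({\bf i})=\sum_j\frac{\psi_{i_j/n}(\eps_j-\zeta_{kj}(i_j))}{s_j(i_j)},\qquad
\bar T({\bf i})=\sum_j\Big\{1+\frac{d_j(i_j)}{s_j(i_j)}\Big\},
\]
where $\zeta_{kj}(i)$ is $\zeta(i)$ computed from the training noise of variable $j$ in class $k$. Lemma \ref{lord}(b) gives $ET_k({\bf i})\le\bar T({\bf i})$. The $j$th numerator is at most $n$ times the range of $n+1$ copies of $\eps_j$, so $\Var T_k({\bf i})\le C_2p$ by (\ref{evar}). The variables
\[
\pi_k({\bf i})=P\big\{T_k({\bf i})>\bar T({\bf i})+\sqrt{C_2p/\delta}\ \big|\ \mbox{training noise}\big\},\qquad k=1,\ldots,K,
\]
are therefore i.i.d.\ in $[0,1]$ with mean at most $\delta$. By Hoeffding's inequality, $K^{-1}\sum_k\pi_k({\bf i})\le2\delta$ for all ${\bf i}$ simultaneously, except with probability at most $n^pe^{-2K\delta^2}\le\delta$. The label $Y$ is uniform and independent of the noise. So, except with probability $3\delta$, the selected vector $\hat{\bf i}=(\hat\imath_j)$ satisfies
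\begin{equation}\label{eT}
T_Y(\hat{\bf i})\le\bar T(\hat{\bf i})+\sqrt{C_2p/\delta}.
\end{equation}

\emph{Comparison with the Bayes classifier.} Let $a=e^{-D}/\prod_j\hat b_j$ be the fitted density and $\zeta_k=\xi_k-\mu_k$. From (\ref{efit}) and (\ref{eT}),
\[
D(\eps-\zeta_Y)\le\frac{T_Y(\hat{\bf i})}{1-\omega}\le p+\frac{2p}n+C_3\sqrt{p/\delta},\qquad
\sum_j\log\hat b_j\le\sum_j\log g_j+\frac p{n-1}+\omega p .
\]
By A3, $\log f(\eps)\le-h+\sqrt{Mp/\delta}$ except with probability $\delta$. Altogether, except with probability $5\delta$,
\[
\log\frac{f(\eps)}{a(\eps-\zeta_Y)}\le\Delta+\frac{3p}{n-1}+C_4\sqrt{p/\delta}\le\log\frac{K'}K-2t,
\]
where $t=\log(1/\delta)\le\sqrt{p/\delta}$ and $C\ge C_4+2$. When this holds, $a(\eps-\zeta_Y)\le Ke^tm(Z)$ implies $f(\eps)\le K'e^{-t}m(Z)$. The two parts of Lemma \ref{lcode} now give $R(K)\le R^*(K')+5\delta+2e^{-t}$. \hfill$\Box$

\medskip
For the converse we need a bound that is uniform over all parameter values, including extreme percentages and very unequal scales.

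\begin{lemma}\label{lmgf}
Assume A1 and let $0<\eta\le1/2$. There is a constant $C$, depending only on $M$ and $\eta$, such that for all $\theta\in(0,1)$, $\xi\in\R$, $b>0$ and $0<s\le1/4$,
\[
E\exp\{-s\psi_\theta(\eps_j-\xi)/b\}\le\Big\{\frac b{(1-\eta)eg_j}\Big\}^se^{Cs^2}.
\]
\end{lemma}
{\bf Proof:}
Let $\theta'$ be the point of $[\eta,1-\eta]$ nearest to $\theta$. Then $\psi_\theta\ge(1-\eta)\psi_{\theta'}$. Put
\[
T=\frac{\psi_{\theta'}(\eps_j-\xi)}{E\psi_{\theta'}(\eps_j-\xi)},\qquad w=\frac{(1-\eta)g_j}b .
\]
Since $\psi_\theta(\eps_j-\xi)/b\ge wT$, it suffices to show that $Ee^{-swT}\le(ew)^{-s}e^{Cs^2}$.

Write $E|\eps_j-\xi|=r\sigma_j$ and $T_0=|\eps_j-\xi|/(r\sigma_j)$, so that $\eta T_0\le T\le T_0/\eta$. We have $ET_0=1$ and, by (\ref{emad}), $\Var T_0\le r^{-2}\le16M^2$. For $0<y\le1/2$, A1 and Chebyshev's inequality give
\[
P(T_0\le y)\le\min(2Mry,\,4r^{-2})\le(4My)^{2/3}.
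\]
Hence $ET^2$ and $ET^{-1/2}$ are bounded by a constant $A$ depending only on $M$ and $\eta$.

If $ew\le4A^4$, then $Ee^{-swT}\le\exp(-sw+s^2w^2A/2)$, and $w\ge\log(ew)$ gives the claim. If $ew>4A^4$, use $e^{-x}\le(ex/2)^{-2}$ for $x>0$, and Jensen's inequality:
\[
Ee^{-swT}\le(ew/2)^{-2s}ET^{-2s}\le(ew/2)^{-2s}A^{4s}\le(ew)^{-s}.\qquad\Box
\]

\begin{theorem}\label{tlow}
Assume A1--A3 and let $0<\eta\le1/2$. There are $c,C>0$, depending only on $M$ and $\eta$, with the following property. Let $G$ be uniform on $[0,L]^p$ and
\[
K=\lceil L^pe^{-V+4\eta p}\rceil,\qquad K'=\lceil L^pe^{-h-\eta p}\rceil .
\]
For every $p$ and $n$, and all $L\ge L_0(f,n,\eta)$, we have $R^*(K')\le C/p$, whereas every quantile classifier has
\[
R(K)\ge1-Ce^{-cp}.
\]
Its parameters may be arbitrary measurable functions of the training data and the true centres, and may depend on $f$ and $G$.
\end{theorem}
{\bf Proof:}
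After a normalisation of $D$, we show that the true class is usually at discrepancy more than $p$, while some other class is at discrepancy at most $p$. The statement about $R^*$ follows from A3 and Lemma \ref{lcode}(b), applied with $a=f$, $\zeta_k=0$, $m\le L^{-p}$ and $t=\eta p/2$.

\emph{The true class.} Multiplying all $b_j$ by one factor does not change the classifier. By continuity we can choose the factor so that $\beta_j=\min(b_j,eg_j)$ satisfies
\begin{equation}\label{ebeta}
0<\beta_j\le eg_j,\qquad\prod_j\beta_j=e^{-3\eta p}\prod_jg_j .
\end{equation}
Lemma \ref{lmgf} for $b=b_j$ remains true with $\beta_j$ on its right-hand side, because that side is at least 1 when $\beta_j=eg_j$. Condition on the training data, the centres and $Y$. This fixes all parameters and leaves the law of $\eps$ unchanged. By Markov's inequality and A2,
\[
P\{D(Z-\xi_Y)\le p\}\le\Big[e^{sp+Cs^2p}\prod_j\Big\{\frac{\beta_j}{(1-\eta)eg_j}\Big\}^s\Big]^{1/M}
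\le e^{p(Cs^2-\eta s)/M},
\]
where we used $-\log(1-\eta)\le2\eta$. For a suitable $s$ this is at most $e^{-cp}$.

\emph{Reduction to finitely many sets.} The set $\{D\le p\}$ contains
\[
B=\Big\{x:\sum_j\psi_{\theta_j}(x_j)/\beta_j\le p\Big\}.
\]
This is the convex hull of the segments $[-p\theta_j\beta_j,\,p(1-\theta_j)\beta_j]$ on the coordinate axes. As $\theta$ ranges over $[0,1]^p$ and $\beta$ over (\ref{ebeta}), these hulls form a family $\cal B$ of convex bodies that is compact in the Hausdorff metric. By (\ref{evol}) and Stirling's bound, all of them have the same volume
\[
v\ge e^{V-3\eta p}/(e\sqrt p).
\]

Call a class tame if all coordinates of its training noise lie in $[-H,H]$. Choose $H$ so that this has probability $\rho\ge1/2$. For tame classes the maps $u\mapsto\xi_k(u)$ on $[1,n]^p$ have a common Lipschitz constant. For each $(B,u)\in{\cal B}\times[1,n]^p$ choose a compact set $A$ of volume $v/2$ in the interior of $B$. By convexity, every $(B',u')$ in some neighbourhood of $(B,u)$ satisfies
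\[
\xi_k(u)+A\subset\xi_k(u')+B'\qquad\mbox{for all tame }k .
\]
Finitely many of these neighbourhoods cover ${\cal B}\times[1,n]^p$. This gives a finite list of pairs $(A,u)$, which depends neither on the data nor on $L$.

\emph{The other classes.} Fix a pair from the list. Say that class $k$ covers $z$ if it is tame and $z\in\xi_k(u)+A$. Let $\Pi$ be the conditional probability, given training data and centres, that no class $k\ne Y$ covers $Z$. If $z$ lies in the cube at a sufficiently large distance from its boundary, not depending on $L$, the classes cover $z$ independently, each with probability $\rho v/(2L^p)$. Hence, as $L\to\infty$,
\[
E\Pi\to e^{-\nu},\qquad\nu=\frac{\rho v}2e^{-V+4\eta p}\ge\frac{e^{\eta p}}{4e\sqrt p}.
\]
To compute $E\Pi^2$, draw two new observations. With probability tending to one they come from different classes, lie well inside the cube, and are too far apart for one class to cover both. Each of the remaining $K-2$ classes then covers one of them with probability $\rho v/L^p$. Thus $\limsup E\Pi^2\le e^{-2\nu}$, and $\Pi\to e^{-\nu}$ in probability. The expected maximum of $\Pi$ over the finite list therefore also tends to $e^{-\nu}$.

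Whatever parameters are chosen, this maximum bounds the conditional probability that no class $k\ne Y$ has $D(Z-\xi_k)\le p$. A correct decision requires either that event or $D(Z-\xi_Y)\le p$. So $1-R(K)\le e^{-cp}+2e^{-\nu}$ for large $L$, which proves the theorem. \hfill$\Box$

\medskip
In Theorem \ref{tlow}, $\log(K'/K)\to\Delta-5\eta p$ as $L\to\infty$. So no quantile classifier satisfies Theorem \ref{tup} with a loss smaller than $\Delta$ by a fixed multiple of $p$. For uniform centres the two theorems can be read directly in terms of $K/L^p$, the number of classes per unit volume. Let $L\to\infty$ and then $p\to\infty$, with $M$, $n$ and $\eta$ fixed. The error of the grid VWQC tends to 0 at density $\exp\{-V-3p/(n-1)-2\eta p\}$. The error of every quantile classifier tends to 1 at density $\exp(-V+4\eta p)$.

\section{Bounds from the convex order}\label{scx}

Write $U\le_{cx}X$ if $E\varphi(U)\le E\varphi(X)$ for all convex $\varphi$. For integrable variables with equal means, this is equivalent to $\int_\theta^1q_U\le\int_\theta^1q_X$ for all $\theta$. It is also equivalent to the existence of a coupling with $E(X\mid U)=U$ (Shaked and Shanthikumar, 2007, Section 3.A.1).

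The next lemma says that the likelihood fit finds the widest uniform distribution below the noise in this order. A related domination holds for log-concave projections (D\"umbgen et al., 2011).

\begin{lemma}\label{lcx}
Let $\eps_j$ have a density and a finite variance $\sigma_j^2$. The uniform distribution on $[E\eps_j-w,E\eps_j+w]$ lies below $\eps_j$ in the convex order if and only if $w\le g_j$. In particular, $g_j\le\sqrt3\,\sigma_j$.
\end{lemma}
{\bf Proof:}
For this uniform distribution the numerator in (\ref{eg}) is $w\theta(1-\theta)$. For $\eps_j$ it is $g_j(\theta)\theta(1-\theta)$. This gives the equivalence, and comparing variances gives the last claim. \hfill$\Box$

\medskip
Let $U_j$ denote the uniform variable with $w=g_j$.

\begin{theorem}\label{tlc}
If the $\eps_j$ are independent with log-concave densities, then A1--A3 hold with an absolute constant $M$, and
\[
\Delta\le p\log(e/2).
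\]
Equality holds if and only if every $\eps_j$ is uniform.
\end{theorem}
{\bf Proof:}
A log-concave density satisfies $f_j\le1/\sigma_j$ (Lov\'asz and Vempala, 2007, Lemma 5.5), which gives A1--A3. Taking $f_j$ upper semicontinuous, $-\log f_j$ is an increasing limit of finite convex functions. We combine Lemma \ref{lcx} with Gibbs' inequality, a way of comparing entropies used by Yu (2008):
\[
E\{-\log f_j(\eps_j)\}\ge E\{-\log f_j(U_j)\}\ge\log(2g_j).
\]
Summing over $j$ gives $h\ge V-p\log(e/2)$. Equality in the second step forces $f_j$ to be the density of $U_j$. Conversely, a uniform variable has entropy $\log(2g_j)$. \hfill$\Box$

\medskip
If the classes overlap so strongly that the Bayes classifier cannot handle $e^\Delta$ of them, Theorem \ref{tup} says nothing. Our last result covers this case for the \emph{population VWQC}, which uses minimisers $\theta_j$ of $g_j(\cdot)$, the scales $b_j=g_j$ and the true class quantiles. By (\ref{eg}), a minimiser exists in $(0,1)$ whenever the support of $\eps_j$ is unbounded in both directions.

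\begin{theorem}\label{tsafe}
Let the $\eps_j$ be independent, with densities and finite variances, and let $g_j(\cdot)$ attain its infimum at $\theta_j\in(0,1)$. Let $G$ have a log-concave density. Let $R_W^*$ be the Bayes error when the noise is replaced by a vector $W$ with density
\[
a(x)=\prod_j\frac1{2g_j}\exp\Big\{-\frac{\psi_{\theta_j}(x_j)}{2g_j}\Big\},
\]
which is the fitted asymmetric Laplace model with its scales doubled. Then for all $K\ge2$, $t>0$ and $K'\ge Ke^{3t}$, the population VWQC satisfies
\[
R(K)\le R_W^*(K')+2e^{-t}+\frac1{4t^2}\sum_j\lambda_j^2\sigma_j^2,\qquad \lambda_j=\frac1{g_j\theta_j(1-\theta_j)} .
\]
\end{theorem}
{\bf Proof:}
We replace $\eps$ by $U=(U_1,\ldots,U_p)$ using convexity, and then $U$ by $W$ using monotonicity. Translate the noise so that $q_j(\theta_j)=0$ for all $j$. The classifier then maximises $a(Z-\mu_k)$.

By Lemma \ref{lcx} there is a coupling with $E(\eps_j\mid U_j)=U_j$. The function (\ref{eg}) for $U_j$ is constant and equal to $g_j$, so
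\[
g_j=E\psi_{\theta_j}(\eps_j)\ge E\psi_{\theta_j}(U_j)\ge g_j .
\]
Equality in the second step shows that 0 is the $\theta_j$-quantile of $U_j$. Thus $U_j$ is uniform on $[-2\theta_jg_j,\,2(1-\theta_j)g_j]$. Equality in the first step shows that $E(|\eps_j|\mid U_j)=|U_j|$, so $\eps_jU_j\ge0$ almost surely.

The variables $U_j$ and $W_j$ are both negative with probability $\theta_j$. Given the sign, $|U_j|$ is uniform on an interval $[0,l]$ and $|W_j|$ is exponential with mean $l$. Since $e^{-x/l}\ge1-x/l$, we can couple them with equal signs and $|W_j|\ge|U_j|$. Take the triples $(\eps_j,U_j,W_j)$ independent of each other and of $\mu=\mu_Y$. Define
\[
\iota(x)=\log\frac{a(x)}{(G*a)(\mu+x)}=-\log\int\frac{a(x+\mu-\mu')}{a(x)}\,G(d\mu').
\]
The convolution $G*a$ is log-concave (Pr\'ekopa, 1973) and continuously differentiable, and $\log a$ is affine on each closed orthant. Hence $\iota$ is convex on each closed orthant. For every $y$, the function
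\[
x_j\mapsto\{\psi_{\theta_j}(x_j+y)-\psi_{\theta_j}(x_j)\}/(2g_j)
\]
is $\lambda_j/2$-Lipschitz, and it is nonincreasing in $|x_j|$ on each half-line. By the integral formula, $\iota$ has both properties in each coordinate. Therefore
\[
\iota(\eps)\ge\iota(U)+N\ge\iota(W)+N,\qquad N=\sum_j\partial_j\iota(U)(\eps_j-U_j).
\]
Given $(\mu,U)$, the terms of $N$ are independent and centred. Hence $EN^2\le\frac14\sum_j\lambda_j^2\sigma_j^2$. By the last statement of Lemma \ref{lcode}(b),
\[
R(K)\le P\{\iota(\eps)\le\log K+t\}+e^{-t}\le P\{\iota(W)\le\log K'-t\}+e^{-t}+EN^2/t^2 .
\]
Lemma \ref{lcode}(a), applied to the noise $W$, completes the proof. \hfill$\Box$

\section{Examples}\label{sex}

\subsection{The loss per variable}

For independent variables, $\Delta$ is a sum of terms $\log(eg_j)-h_j$, where $h_j$ is the entropy of $\eps_j$. If the percentages are fixed in advance in $[\eta,1-\eta]$, the proofs of Lemma \ref{lmgf} and Theorem \ref{tlow} apply unchanged with $g_j(\theta_j)$ in place of $g_j$. So the median classifier loses at least $\log\{eg_j(1/2)\}-h_j$ per variable on a large cube, even with the best variable-wise scales. For the standardised centroid classifier with known centres, the corresponding quantity is $\frac12\log(2\pi e\sigma_j^2)-h_j$ (Lapidoth, 1996).

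Table \ref{ttab} evaluates these expressions. For the standard exponential distribution, $g_j(\theta)=-\log(1-\theta)/\theta$. For the other three the minimum is at $\theta=1/2$. They are symmetric with convex $q_j'$, and (\ref{eg}) can be written as
\[
g_j(\theta)=\int_0^1\!\int_0^yq_j'\{\theta(1-y)+z\}\,dz\,dy,
\]
which is then convex in $\theta$.

\begin{table}[ht]
\centering
\caption{Worst-case loss per variable in $\log K$, relative to the Bayes classifier, without the cost of estimation.}\label{ttab}
\begin{tabular}{lccc}
\toprule
Noise & VWQC & Median & Centroid\\
\midrule
Normal & 0.048 & 0.048 & 0\\
Student $t_3$ & 0.017 & 0.017 & 0.195\\
Exponential & 0 & 0.327 & 0.419\\
Uniform & 0.307 & 0.307 & 0.176\\
\bottomrule
\end{tabular}
\end{table}

Two comparisons hold for every distribution satisfying A1. By Lemma \ref{lcx}, the first column exceeds the third by at most $\frac12\log\{3e/(2\pi)\}<0.131$. Since $\psi_{1/2}\le2\psi_\theta$, the second exceeds the first by at most $\log2$. Once the scales are variable-wise, the percentages are thus worth at most one bit per variable in this comparison. For exponential noise $\Delta=0$. This agrees with the simulations of Berrettini et al.\ (2024), where the VWQC had its clearest advantage in the exponential scenario, although those concern two classes.

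\subsection{Overlapping classes}

In Theorem \ref{tsafe}, let the $\eps_j$ be i.i.d.\ with variance $\sigma^2$ and $g_j=g$, and let $G=N(0,\tau^2I)$. The entropy of $W_j$ is $\log(2eg)$, and $g^2\le3\sigma^2$. By the entropy power inequality, the i.i.d.\ terms that make up $\iota(W)$ have mean at least
\[
\gamma=\frac12\log\Big(1+\frac{\pi}{6e}\,\frac{\tau^2}{\sigma^2}\Big).
\]
Take $t=p^{2/3}$ in the last display of the proof and apply the law of large numbers. The error of the population VWQC then tends to 0 whenever $\limsup p^{-1}\log K<\gamma$. The bound $\gamma$ is positive however small $\tau/\sigma$ is, and does not depend on the shape of the noise.

The median has no guarantee like Theorem \ref{tsafe}. Let the noise be symmetric with no mass in $[-1,1]$, and let $G$ be uniform on $[0,1]^p$. Then $\sum_j|Z_j-\mu_{kj}|=\sum_j{\rm sign}(\eps_j)(Z_j-\mu_{kj})$. The rule based on the class medians $\mu_k$ is therefore independent of $Y$, and its error is $1-1/K$ in every dimension.

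\section{Conclusion}\label{sconc}

The penalty in the objective of the VWQC, which entered as a normalising constant, is the log-volume of a discrepancy ball. In the random location model the minimum of that objective determines how densely classes can be placed before every quantile classifier fails. Under A1--A3 the grid VWQC comes asymptotically within $3/(n-1)$ per variable of this limit, and $n$ need not grow with $p$ or $K$.

The optimality is minimax over the distribution of the centres, and it is relative to quantile classifiers. We do not claim that the likelihood gives the best percentages for a particular $G$, or for two classes. It remains open whether the constant 3 can be lowered, whether Theorem \ref{tsafe} has a version for fixed $n$, and how far the results extend to classes that differ in shape as well as location.

\section*{References}
\small
\begin{description}
\setlength{\itemsep}{0pt}
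\item Abramovich, F. and M. Pensky (2019). Classification with many classes: challenges and pluses. \emph{J. Multivariate Anal.} 174, 104536.
\item Anantharam, V. and F. Baccelli (2010). Information-theoretic capacity and error exponents of stationary point processes under random additive displacements. arXiv:1012.4924.
\item Berrettini, M., C. Hennig and C. Viroli (2024). The quantile-based classifier with variable-wise parameters. arXiv:2404.13589.
\item Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.
\item D\"umbgen, L., R. Samworth and D. Schuhmacher (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730.
\item Farcomeni, A., M. Geraci and C. Viroli (2022). Directional quantile classifiers. \emph{J. Comput. Graph. Statist.} 31, 907--916.
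\item Hall, P., D. M. Titterington and J.-H. Xue (2009). Median-based classifiers for high-dimensional data. \emph{J. Amer. Statist. Assoc.} 104, 1597--1608.
\item Hennig, C. and C. Viroli (2016). Quantile-based classifiers. \emph{Biometrika} 103, 435--446.
\item Hennig, C., C. Viroli and L. Anderlucci (2019). Quantile-based clustering. \emph{Electron. J. Stat.} 13, 4849--4883.
\item Lai, Y. and I. McLeod (2020). Ensemble quantile classifier. \emph{Comput. Statist. Data Anal.} 144, 106849.
\item Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. \emph{IEEE Trans. Inform. Theory} 42, 1520--1529.
\item Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.
\item Madiman, M., P. Nayar and T. Tkocz (2021). Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions. \emph{IEEE Trans. Inform. Theory} 67, 81--94.
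\item Merhav, N., G. Kaplan, A. Lapidoth and S. Shamai (1994). On information rates for mismatched decoders. \emph{IEEE Trans. Inform. Theory} 40, 1953--1967.
\item Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. \emph{IEEE Trans. Inform. Theory} 40, 409--417.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Shaked, M. and J. G. Shanthikumar (2007). \emph{Stochastic Orders}. Springer.
\item Shannon, C. E. (1957). Certain results in coding theory for noisy channels. \emph{Information and Control} 1, 6--25.
\item Verd\'u, S. and T. S. Han (1994). A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory} 40, 1147--1157.
\item Willems, F., T. Kalker, J. Goseling and J.-P. Linnartz (2003). On the capacity of a biometrical identification system. \emph{Proc. IEEE Int. Symp. Inform. Theory}, 82.
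\item Yu, Y. (2008). On an inequality of Karlin and Rinott concerning weighted sums of i.i.d.\ random variables. \emph{Adv. in Appl. Probab.} 40, 1223--1226.
\item Zheng, C., R. Achanta and Y. Benjamini (2018). Extrapolating expected accuracies for large multi-class problems. \emph{J. Mach. Learn. Res.} 19.
\end{description}

\end{document}
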